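\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}
\renewcommand{\thelem}{A\arabic{lem}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\One}{One}
\DeclareMathOperator{\Two}{Two}

\begin{document}
\title{A Switching-Rate Theorem for Analytic Systems\\ with Finite Control Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability results for mixed-integer model predictive control with oversampling require a sufficiently fine switching grid. We characterize how fine a grid has to be to keep the state robustly in a given open region. We consider real-analytic systems with $m$ modes, any two of which satisfy the strong accessibility rank condition. The grid is fixed in advance and has step widths in a prescribed open interval. Let $E$ be the infimal exponential rate per step at which the state escapes from the region under uniformly random modes and randomized step widths. If $E>\ln m$, no controller confines the state under small disturbances. If $E<\ln m$, finite control set predictive control does so on a suitable periodic grid. If no single mode can stay in the region, the case $E=\ln m$ is feasible exactly when a periodic open-loop signal suffices. These statements need neither hyperbolicity nor genericity of the plant. For unstable linear plants without imaginary eigenvalues that are stabilizable through every difference of two input values, the critical step width equals the data-rate bound. The positive results are existence results and local in the initial state. The grid can be arbitrarily close to equidistant, but not always exactly equidistant.
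\end{abstract}

\begin{IEEEkeywords}
Model Predictive Control, Finite Control Set, Oversampling, Data-Rate Theorem, Escape Rate.
\end{IEEEkeywords}

\section{Introduction}

Mixed-integer optimal control problems are often solved by convexification, relaxation, and rounding. With sum-up rounding (SUR), the state error is bounded by a multiple of the step width of the switching grid \cite{Sager,Kirches}. Makarow and Kirches \cite{MK} carry this approach over to mixed-integer model predictive control (MI-MPC). They divide each sampling interval by an oversampling grid and derive practical asymptotic stability for sufficiently small step widths. They also point out that hardware bounds the step width from below. This leaves open which lower bounds are compatible with stabilization at all.

The MI-MPC literature offers sufficient conditions. Rawlings and Risbeck \cite{RR} show that stabilizing terminal conditions remain effective for discrete actuators, provided that a control invariant terminal set is available. Such sets are constructed for linear systems in \cite{AQ}, and minimum dwell times are treated by rounding in \cite{CL}. These results do not locate the step width at which invariant sets cease to exist.

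Information theory offers necessary conditions. A controller with $m$ modes passes at most $\ln m$ nats per step to the plant. For a linear plant whose unstable eigenvalues sum to $h$, the data-rate theorem \cite{TM} therefore limits the step width to $\delta t\le(\ln m)/h$. Nonlinear counterparts rest on feedback and invariance entropy \cite{NEMM,KawanBook}. Kawan bounds the latter from below by escape rates \cite{KawanBook} and studies the sharpness of such bounds for hyperbolic sets \cite{KawanChaos}. The matching constructions in this theory let the designer choose the decoded inputs from a continuum.

A finite control set leaves no such choice. Many switching sequences may serve the same initial states, while other states are served by none. For linear plants, this is the problem of interior points of self-affine sets. For two input values and $n$ unstable eigenvalues, the theorem of Hare and Sidorov \cite{HS} yields interior points on the equidistant grid if $\delta t\le(\ln 2)/(nh)$ and the sampled plant is controllable.

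We show that the freedom to perturb the oversampling grid, by an arbitrarily small amount and independently of the state, closes the gap between counting and control, also for nonlinear plants. Assume that the modes are analytic and pairwise strongly accessible. If the \emph{expected} number of switching sequences that keep the state in a compact part of a region grows exponentially on a randomized grid, then there is one periodic grid on which \emph{every} state of some ball can be kept in the region forever, despite small disturbances.

Several ideas in the proof have precedents. Random switching times produce densities under bracket conditions \cite{Krener,BH}. Random perturbations control the overlaps of iterated function systems in \cite{PSS} and produce robust intersections or interior points on the line in \cite{MY,DSSS}. The scheme of first enlarging a covered set and then repeatedly squaring the uncovered fraction is modeled on the analysis of random subset sums, see Lueker \cite{Lueker}. In our setting, the maps are nonlinear and nonconformal, trajectories may be lost, and all switching sequences share the same perturbation.

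\textit{Contributions}. Section~\ref{sec:problem} defines robust confinement and reduces it to a property of one oversampling grid. Section~\ref{sec:escape} introduces the escape rate under random switching and states the necessary conditions. Section~\ref{sec:grid} constructs the grid and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:examples} derives the critical step width in closed form for classes of linear and nonlinear plants and revisits the example of \cite{MK}. The proofs of the propositions are collected in the Appendix.

\textit{Notation}. Open and closed Euclidean balls are written $B(x,r)$ and $\bar B(x,r)$. The symbols $\vol$, $\inte$, and $1_S$ denote Lebesgue measure, interior, and the indicator function of $S$. All sets that we measure are Borel sets. We write $W_N:=\{1,\dots,m\}^N$, and $\operatorname{spr}$ is the spectral radius. The letters $c$ and $C$ denote positive constants that may change between occurrences.

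\section{Problem Formulation}\label{sec:problem}

Consider $\dot x=f(x,v)$ with $x\in\R^n$ and a finite control set $\Omega=\{v^1,\dots,v^m\}$, $m\ge2$. Mode $i$ has the vector field $f_i:=f(\cdot,v^i)$ and the local flow $\varphi_i^t$. We fix two design data:
\begin{itemize}
\item a nonempty open set $Q\subseteq\R^n$ in which the state shall remain, such as a tolerance region around a set-point;
\item a nonempty open interval $I\subseteq(0,\infty)$ of permitted step widths.
\end{itemize}
The choice $I=(\delta t_{\min},\infty)$ models a hardware limit. A short interval around $\delta t$ forces the grid to be almost equidistant.

\subsection{Grids and Words}
A \emph{grid} of $N$ steps is a vector $\tau\in I^N$, and a \emph{word} is a mode sequence $w\in W_N$. The resulting endpoint is
\[
\Phi_w(\tau,x):=\varphi_{w_N}^{\tau_N}\circ\dots\circ\varphi_{w_1}^{\tau_1}(x).
\]
The pair $(\tau,x)\in I^N\times Q$ is \emph{admissible} for $w$ if the entire continuous-time trajectory exists and lies in $Q$. The admissible pairs form an open set.

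A grid $\tau$ \emph{steers} $X$ into $Y$ if every $x\in X$ has a word $w$ for which $(\tau,x)$ is admissible and $\Phi_w(\tau,x)\in Y$. The word may depend on the state, but the grid may not.

\subsection{Assumptions on the Modes}
\begin{assum}[Analyticity]\label{as:an}
The vector fields $f_1,\dots,f_m$ are real-analytic on $\R^n$.
\end{assum}

\begin{assum}[Pairwise Strong Accessibility]\label{as:br}
For all $i\ne j$, the field $f_i-f_j$ and its iterated brackets $[f_{i_1},[\dots,[f_{i_k},f_i-f_j]\dots]]$ with $i_1,\dots,i_k\in\{i,j\}$ span $\R^n$ at every point of $Q$.
\end{assum}

For two modes, this is the usual strong accessibility rank condition. For $f_i(x)=Ax+b_i$, it says that $(A,b_i-b_j)$ is controllable for $i\neq j$. The next assumption is needed only at the critical rate. It holds in small neighborhoods of a set-point that is not an equilibrium of any mode.

\begin{assum}[Switching Is Necessary]\label{as:sw}
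No mode has a forward trajectory that remains in a compact subset of $Q$ for all time.
\end{assum}

\subsection{Robust Confinement and Oversampling}
To obtain a strong converse, we allow aperiodic grids and controllers with memory that measure the state at every step.

\begin{defn}\label{def:conf}
The system is \emph{confinable} if there are step widths $\tau_0,\tau_1,\ldots\in I$, a state $x_0$, a number $\varepsilon>0$, a compact set $Q_0\subset Q$, and a rule that selects the mode $i_k$ from $x_0,\dots,x_k$, with the following property. For all disturbances with $\|d_k\|\le\varepsilon$, all flow arcs of
\[
x_{k+1}=\varphi_{i_k}^{\tau_k}(x_k)+d_k,\qquad k\ge0,
\]
exist and lie in $Q_0$.
\end{defn}

\begin{prop}[Reduction to One Oversampling Grid]\label{prop:red}
Suppose Assumption~\ref{as:an} holds. The system is confinable if and only if some grid steers some nonempty compact set $K$ into $\inte K$.
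\end{prop}

Thus nothing is lost by measuring only at coarse sampling instants and repeating one oversampling grid between them. If the same word can be used for all $x\in K$ in Proposition~\ref{prop:red}, we call the system \emph{open-loop confinable}.

\section{Escape Under Random Switching}\label{sec:escape}

A \emph{random clock} of period $p\ge1$ is a probability measure $\mu$ on $\R^p$ that has a continuous density with compact support in $I^p$. We draw successive groups of $p$ step widths independently from $\mu$. Independently of them, we draw each mode uniformly and independently from $\{1,\dots,m\}$.

For a compact set $Q_0\subset Q$, let $P_N(x)$ be the probability that the trajectory from $x$ stays in $Q_0$ during the first $N$ steps. We define the escape rates
\begin{equation}\label{eq:E}
E(\mu,Q_0):=-\lim_{k\to\infty}\frac{1}{kp}\ln\sup_xP_{kp}(x),
\qquad E:=\inf_{p,\mu,Q_0}E(\mu,Q_0).
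\end{equation}
The limit exists in $[0,\infty]$ by submultiplicativity. No feedback enters this definition. Since $m^NP_N(x)$ is the expected number of surviving words, $E<\ln m$ means that the supremum over $x$ of this number grows exponentially for some $\mu$ and $Q_0$.

\begin{prop}[Necessary Rate]\label{prop:nec}
Suppose Assumption~\ref{as:an} holds and the system is confinable. Then $E\le\ln m$. If Assumptions~\ref{as:br} and~\ref{as:sw} also hold, then $E<\ln m$ or the system is open-loop confinable.
\end{prop}

\section{Construction of the Oversampling Grid}\label{sec:grid}

We build the grid backward in time, starting from a small target ball. The set of states that can be steered into the target first grows to a fixed measure. It then becomes almost full in many balls. Finally, the uncovered fraction of such balls is squared repeatedly, until the remaining holes are too small to matter.

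\subsection{Blocks}
\begin{prop}[Supercritical Blocks]\label{prop:block}
Suppose Assumptions~\ref{as:an} and~\ref{as:br} hold, and let $0<s_1<\ln m-E$. Then there exist
\begin{itemize}
\item an integer $L$ and a random clock $\mu$ of period $L$,
\item for each $w\in W_L$, a compact, possibly empty set $A_w$ of pairs admissible for $w$,
\item a coloring of $W_L$ with $J$ colors,
\item a finite union $D\subset Q$ of open cubes and a probability measure $\nu$ on $D$ whose density lies between two positive constants,
\end{itemize}
such that the following holds with $\lambda:=e^{s_1L}$.
\begin{enumerate}
\item[(i)] If $w\ne w'$ have the same color, then $\partial_\tau(\Phi_w,\Phi_{w'})$ has rank $2n$ on $A_w\cap A_{w'}$.
\item[(ii)] For all $G\subseteq D$,
\[
\sum_{w\in W_L}(\mu\otimes\nu)\{(\tau,x)\in A_w:\Phi_w(\tau,x)\in G\}\ge2J\lambda\,\nu(G).
\]
\item[(iii)] There is $k_1$ such that any point of $D$ can be taken to any point of $D$ by at most $k_1$ transitions $x\mapsto\Phi_w(\tau,x)$ with $(\tau,x)\in A_w$.
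\end{enumerate}
\end{prop}

We keep these assumptions and data in Propositions~\ref{prop:dich}--\ref{prop:sq} and call a grid of $L$ steps a \emph{block}. Distances between pairs $(\tau,x)$ are measured by $\max\{\|\tau-\tau'\|,\|x-x'\|\}$. By compactness, there are $\varepsilon_0\in(0,1)$ and $\Lambda\ge2$ such that the closed $2\varepsilon_0$-neighborhood of each $A_w$ is admissible for $w$, and on it
\begin{equation}\label{eq:lip}
\|\partial_{(\tau,x)}\Phi_w\|\le\Lambda,\qquad |\det\partial_x\Phi_w|\ge1/\Lambda .
\end{equation}

After decreasing $\varepsilon_0$, we also have the following estimate with a uniform constant. Let $w\ne w'$ have the same color, and let $(\tau_0,x_0)\in A_w\cap A_{w'}$, $0<\varrho\le\varepsilon_0$, and $\|x-x_0\|\le\varrho$. If $\tau$ is uniformly distributed in $B(\tau_0,\varrho)$, then for all $Y,Y'\subseteq\R^n$,
\begin{equation}\label{eq:pair}
\Pr\big[\Phi_w(\tau,x)\in Y,\ \Phi_{w'}(\tau,x)\in Y'\big]\le C\varrho^{-2n}\vol(Y)\vol(Y').
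\end{equation}
Indeed, by (i), the two endpoints, $x$, and $L-2n$ suitable components of $\tau$ form local coordinates near each point of $A_w\cap A_{w'}$. Finitely many such charts with bounded Jacobians cover this set, and we take $\varepsilon_0$ below a Lebesgue number of the cover. The set of $\tau$ in question then has volume at most $C\varrho^{L-2n}\vol(Y)\vol(Y')$.

Let $A_w^+$ be the closed $\varepsilon_0$-neighborhood of $A_w$. For a block $\tau$ and sets $S\subseteq\R^n$ and $G\subseteq D$, define
\begin{align*}
\Pre_\tau S&:=\{x:\ (\tau,x)\in A_w^+\text{ and }\Phi_w(\tau,x)\in S\text{ for some }w\},\\
\One_\tau G&:=\{x\in D:\ (\tau,x)\in A_w\text{ and }\Phi_w(\tau,x)\in G\text{ for some }w\},\\
\Two_\tau G&:=\{x\in D:\ (\tau,x)\in A_w\text{ and }\Phi_w(\tau,x)\in G\text{ for two distinct }w\text{ of the same color}\}.
\end{align*}
For grids of several blocks, we set $\Pre_{(\tau,\tau')}:=\Pre_\tau\circ\Pre_{\tau'}$. The empty grid acts as the identity. Every such grid $\tau$ steers $\Pre_\tau S$ into $S$.

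\subsection{Growth, Filling, and Squaring}
We call $G\subseteq D$ \emph{expandable} if $\nu(\One_\tau G)\ge\lambda\,\nu(G)$ for some block $\tau$.

\begin{prop}[Growth or Overlap]\label{prop:dich}
There is $c_0>0$ such that every $G\subseteq D$ that is not expandable satisfies
\[
\nu(G)\ge c_0\qquad\text{and}\qquad\int\nu(\Two_\tau G)\,\mathrm d\mu(\tau)\ge c_0 .
\]
\end{prop}

We call $S\subseteq\R^n$ \emph{$(\varrho,q)$-full} if the centers $x\in D$ with
\begin{equation}\label{eq:full}
\vol(B(x,\varrho)\setminus S)\le q\vol B(x,\varrho)
\end{equation}
form a set of $\nu$-measure at least $c_0/2$.

\begin{prop}[Filling at a Fixed Scale]\label{prop:fill}
Let $q>0$, and let $S_j\subseteq D$ be a sequence of sets with $\nu(S_j)\ge c_0$. Then there are $\varrho\in(0,\varepsilon_0]$ and $k\ge0$ such that, for infinitely many $j$, the set $\Pre_{\tau^j}S_j$ is $(\varrho,q)$-full for some grid $\tau^j$ of $k$ blocks.
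\end{prop}

The point is that $\varrho$ and $k$ do not depend on $j$, however finely the sets $S_j$ are fragmented.

\begin{prop}[Squaring]\label{prop:sq}
There is $C_1\ge1$ with the following property. If $S$ is $(\varrho,q)$-full with $\varrho\le\varepsilon_0$ and $q>0$, then $\Pre_\tau S$ is $(\Lambda^{-k}\varrho,\,C_1q^2)$-full for some grid $\tau$ of $k\le C_1$ blocks.
\end{prop}

\subsection{Main Result}
\begin{thm}[Switching-Rate Theorem]\label{thm:main}
Suppose Assumptions~\ref{as:an} and~\ref{as:br} hold.
\begin{enumerate}
\item[(a)] If $E<\ln m$, the system is confinable. Moreover, for every $s\in(0,\ln m-E)$, there are $x_*\in Q$ and $R\in(0,1)$ such that, for every $r\in(0,R]$, some grid with
\begin{equation}\label{eq:Nos}
N_{\mathrm{os}}\le\frac ns\ln\frac1r
\end{equation}
steps in $I$ steers $\bar B(x_*,R)$ into $B(x_*,r)$.
\item[(b)] If $E>\ln m$, the system is not confinable.
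\item[(c)] If Assumption~\ref{as:sw} also holds, the system is confinable if and only if $E<\ln m$ or it is open-loop confinable.
\end{enumerate}
\end{thm}

\begin{proof}
By Propositions~\ref{prop:red} and~\ref{prop:nec}, all assertions follow from the steering statement in (a). Choose $s<s_2<s_1<\ln m-E$, apply Proposition~\ref{prop:block}, and fix $x_*\in D$.

\emph{Claim.} For all sufficiently large $\ell$, some grid of at most $n\ell/s_2$ steps steers $\bar B(x_*,e^{-\sqrt\ell})$ into $B(x_*,e^{-\ell})$.

Suppose that the claim fails along a sequence $\ell_j\to\infty$, and put $r_j:=e^{-\ell_j}$. Below, $j$ is large and implied constants do not depend on $j$.

\emph{1) Growth.} The ball $B(x_*,r_j/2)$ lies in $D$ and has $\nu$-measure at least $cr_j^n$. Starting from this ball, we replace the current set $G$ by a set $\One_\tau G$ of measure at least $\lambda\nu(G)$ for as long as $G$ is expandable. Since $\nu(D)=1$, this stops after at most $n\ell_j/(s_1L)+O(1)$ blocks. By Proposition~\ref{prop:dich}, the final set $S_j$ has $\nu(S_j)\ge c_0$. Note that $\One_\tau G\subseteq\Pre_\tau G$.

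\emph{2) Filling and squaring.} We apply Proposition~\ref{prop:fill} with $q=1/(2C_1)$ and pass to the resulting subsequence. Then we apply Proposition~\ref{prop:sq} exactly $\lceil2\log_2\ell_j\rceil$ times. Each application squares $C_1q$. Altogether, we obtain a grid $\tau$ of
\[
k_j\le n\ell_j/(s_1L)+O(\ln\ell_j)
\]
blocks such that $S:=\Pre_\tau B(x_*,r_j/2)$ is $(\varrho_j,2^{-\ell_j^2})$-full, where $\ell_j^{-C}\le\varrho_j\le\varepsilon_0$. Let $y\in D$ be a center satisfying \eqref{eq:full} for these parameters.

\emph{3) Closing the holes.} Put $\eta_j:=\Lambda^{-k_j}r_j/2\ge e^{-C\ell_j}$. For large $j$, we have $\eta_j\le\varrho_j/2$ and $\eta_j^n>2^{-\ell_j^2}\varrho_j^n$. Hence, for every $x\in B(y,\varrho_j/2)$, the ball $B(x,\eta_j)$ contains a point $x'\in S$. Apply to $x$ the word that witnesses $x'\in S$. By \eqref{eq:lip} and induction, the two states differ after $i\le k_j$ blocks by at most $\Lambda^i\eta_j\le r_j/2\le\varepsilon_0$. The trajectory of $x$ is therefore admissible and ends in $B(x_*,r_j)$.

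\emph{4) Returning to the center.} We prepend at most $k_1$ blocks that take $x_*$ to $y$, as provided by (iii). By \eqref{eq:lip}, they steer $B(x_*,\Lambda^{-k_1}\varrho_j/2)$ into $B(y,\varrho_j/2)$. For large $j$, the former ball contains $\bar B(x_*,e^{-\sqrt{\ell_j}})$, and the total number of steps is at most $n\ell_j/s_2$. This contradiction proves the claim.

Choose $\ell_*>1$ such that the claim holds for all $\ell\ge\ell_*$ and $1-\ell_*^{-1/2}\ge s/s_2$. Put $R:=e^{-\ell_*}$. Given $r\le R$, let $\ell:=\ln(1/r)$. We apply the claim to those of the numbers $\ell,\ell^{1/2},\ell^{1/4},\dots$ that are at least $\ell_*$ and concatenate the grids in reverse order. The result steers $\bar B(x_*,R)$ into $B(x_*,r)$. Consecutive numbers have ratio at most $\ell_*^{-1/2}$, so the grid has at most $n\ell/\big(s_2(1-\ell_*^{-1/2})\big)\le n\ell/s$ steps.
\end{proof}

The theorem translates into MI-MPC as follows. Use the grid $\tau$ from (a) as the oversampling grid of a sampling interval of length $\Delta t=\sum_k\tau_k$. At each sampling instant, solve
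\begin{equation}\label{eq:ocp}
\min\big\{\|\Phi_w(\tau,x)-x_*\|:\ w\in W_{N_{\mathrm{os}}},\ (\tau,x)\text{ admissible for }w\big\}.
\end{equation}
This problem is recursively feasible on $\bar B(x_*,R)$. The state stays in $Q$ at all times and lies in $\mathcal P:=B(x_*,r)$ at all later sampling instants. In particular, $x_*$ is $\mathcal P$-practically asymptotically stable on $\bar B(x_*,R)$, which is the stability notion used in \cite{MK}. Shrinking $\mathcal P$ requires a longer sampling interval, but no faster switching.

\begin{rem}[Larger Sets of Initial States]
The center $x_*$ and the radius $R$ come out of the proof and cannot be prescribed. Suppose, however, that the relaxed system $\dot x=\sum_iu_if_i(x)$, with $u$ in the unit simplex, can take each point of a compact set $X_0$ into $B(x_*,R)$ at a common time $T$. By the SUR error bound \cite{Sager}, continuous dependence on initial states, and compactness, integer controls do the same on one sufficiently fine grid on $[0,T]$. All of $X_0$ is then captured with only finitely many steps outside $I$.
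\end{rem}

\section{Explicit Rates and Examples}\label{sec:examples}

Let $\delta:=\inf I$. We first bound the escape rate by volume growth.

\begin{cor}[Volume-Expanding Plants]\label{cor:div}
Suppose Assumptions~\ref{as:an} and~\ref{as:br} hold, $0<d_-\le\dv f_i\le d_+$ on $Q$ for all $i$, and $Q$ contains a compact set $Q_0$ of positive volume that is backward invariant under every mode. Then $d_+\delta<\ln m$ is sufficient and $d_-\delta<\ln m$ is necessary for confinability.

If $d_-=d_+=d$, the critical step width is $(\ln m)/d$. Below it, the factor of $\ln(1/r)$ in \eqref{eq:Nos} can be any number above $n/(\ln m-d\delta)$ and no number below it.
\end{cor}

\begin{proof}
Let $\delta'\in I$, and take a random clock of period one supported in $(\delta,\delta')$. For each word and each realization of $N$ steps, the preimage of $Q_0$ consists of initial states whose trajectories stay in $Q_0$. By Liouville's formula, it has volume at least $e^{-d_+N\delta'}\vol(Q_0)$. Averaging gives $\sup_xP_N(x)\ge e^{-d_+N\delta'}$. Thus $E\le d_+\delta$, and Theorem~\ref{thm:main}(a) applies if $d_+\delta<\ln m$.

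Conversely, let a grid of $N$ steps steer $X$ into $Y$. Its duration $T$ exceeds $N\delta$, and
\[
\vol(X)\le m^Ne^{-d_-T}\vol(Y).
\]
The choice $X=Y=K$ from Proposition~\ref{prop:red} gives $d_-\delta<\ln m$. Two concentric balls give $N\ge n\ln(R/r)/(\ln m-d_-\delta)$.
\end{proof}

\begin{cor}[Linear Plants]\label{cor:lin}
Let $f_i(x)=Ax+b_i$ and $Q=\R^n$. Suppose $A$ has no eigenvalue on the imaginary axis, its eigenvalues with positive real part sum to $h>0$, and $(A,b_i-b_j)$ is stabilizable for all $i\ne j$. Then the system is confinable if and only if $\delta<(\ln m)/h$.
\end{cor}

\begin{proof}
Split the system into its unstable and stable parts. The unstable part satisfies Assumption~\ref{as:br}, has divergence $h$, and has a large backward invariant Lyapunov ellipsoid. Corollary~\ref{cor:div} therefore applies to it. For the stable part, every mode maps a large closed Lyapunov ellipsoid into its interior in any positive time. A set $K$ as in Proposition~\ref{prop:red} passes from the unstable part to the full system by taking the product with this ellipsoid. It passes back by projection.
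\end{proof}

For these plants, the data-rate bound is thus the exact threshold even though the input values are prescribed.

\textit{Duffing Oscillator with Negative Damping}. Let $\dot x_1=x_2$ and $\dot x_2=dx_2-x_1-x_1^3+v$ with $d>0$, $Q=\R^2$, and any $m$ distinct real input values. The field $f_i-f_j$ and its first bracket are nonzero multiples of $(0,1)^\top$ and $(1,d)^\top$, so Assumption~\ref{as:br} holds. For $V=\frac12x_1^2+\frac14x_1^4+\frac12x_2^2-\epsilon x_1x_2$, we compute
\[
\dot V=(d-\epsilon)x_2^2-\epsilon dx_1x_2+\epsilon x_1^2+\epsilon x_1^4+v(x_2-\epsilon x_1).
\]
For small $\epsilon>0$, the function $V$ is coercive and $\dot V>0$ outside a bounded set. Large sublevel sets of $V$ are therefore backward invariant. The divergence is $d$, so the critical step width is exactly $(\ln m)/d$.

\textit{Van der Pol Oscillator}. The example in \cite{MK} is $\dot x_1=x_2$, $\dot x_2=(1-x_1^2)x_2-x_1+\sin v$ with $v=\pm1$. Let $Q$ be a nonempty open subset of the strip $|x_1|<\sin1$. The directions $(0,1)^\top$ and $(1,1-x_1^2)^\top$ verify Assumption~\ref{as:br}. In the strip, both modes have positive divergence and no equilibrium. Bendixson's criterion and the Poincar\'e--Bendixson theorem give Assumption~\ref{as:sw}. Volume expansion rules out open-loop confinement. By Theorem~\ref{thm:main}(c), the oscillator is confinable if and only if $E<\ln2$.

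\begin{rem}[Role of the Hypotheses]
The grid cannot always be equidistant. Let $A\in\R^{2\times2}$ have eigenvalues $a\pm\mathrm i\pi$ with $0<2a<\ln2$, and let the inputs be $\pm b\ne0$. Corollary~\ref{cor:lin} gives confinability for every $I$ containing $1$. If all steps equal $1$, however, then $x_{k+1}=-e^ax_k\pm\tilde b$ for some vector $\tilde b$. A component orthogonal to $\tilde b$ is unstable and uncontrolled.

Assumption~\ref{as:br} cannot be replaced by controllability with all modes together. For $\dot x_1=x_1+v_1$, $\dot x_2=-x_2+v_2$, $\Omega=\{-1,1\}^2$, and $Q=\R^2$, the volume argument above gives $E\le\delta$. Yet confinement of $x_1$ requires $\delta<\ln2$, whereas $\ln m=\ln4$.
\end{rem}

\section{Conclusion}

For analytic systems with pairwise strongly accessible modes, the step widths that permit robust confinement are determined, away from equality, by comparing $\ln m$ with the escape rate under random switching. If no single mode can stay in the region, the case of equality is settled as well. Below the threshold, the surplus $\ln m-E$ yields exponential accuracy at the sampling instants without faster switching.

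The proof gives no explicit lower bounds on the radius $R$ or on the tolerated disturbances and timing errors, and these may be very small. Problem \eqref{eq:ocp} is combinatorial. We do not know whether a rounding scheme as cheap as SUR can operate near the threshold.

\appendix

\subsection{Proof of Proposition~\ref{prop:red}}\label{app:red}

Let the system be confinable. For $k\ge1$, let $Y_k\subseteq Q_0$ be the set of values of $\varphi_{i_{k-1}}^{\tau_{k-1}}(x_{k-1})$ over all disturbance sequences. Each point of $Y_k+\bar B(0,\varepsilon)$ is the state $x_k$ of some run. Continuing that run without disturbances shows that $(\tau_k,\dots,\tau_{l-1})$ steers $Y_k+\bar B(0,\varepsilon)$ into $Y_l$ for $l>k$.

Cover $Q_0$ by finitely many sets of diameter less than $\varepsilon/4$. There are $k<l$ such that $Y_k$ and $Y_l$ meet the same members of the cover. Then $Y_l\subseteq Y_k+B(0,\varepsilon/4)$, and the closure $K$ of $Y_k+B(0,\varepsilon/2)$ is steered into its interior.

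Conversely, let $\tau_*\in I^p$ steer $K$ into $\inte K$. By continuity and compactness, there are a closed ball $U\subset I^p$ around $\tau_*$ and bounded open sets $V_w$, $w\in W_p$, that cover $K$ and satisfy
\begin{equation}\label{eq:cover}
U\times\overline{V_w}\text{ is admissible for }w,\qquad\Phi_w(U\times\overline{V_w})\subset\inte K .
\end{equation}
Start in $K$, repeat $\tau_*$ periodically, and select at the start of each period a word $w$ with $x\in V_w$. By uniform continuity, sufficiently small disturbances keep all arcs in one compact subset of $Q$ and the state after each period in $K$.\hfill$\square$

\subsection{Rank Lemmas}

We use the following form of Krener's theorem \cite{Krener}. If a family $\mathcal F$ of smooth vector fields on $\R^d$ generates a Lie algebra of rank $d$ at $z$, then there are $Y_1,\dots,Y_d\in\mathcal F$ such that $t\mapsto e^{t_dY_d}\circ\dots\circ e^{t_1Y_1}(z)$ has rank $d$ at some $t$.

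\begin{lem}\label{lem:rank}
Let $X_1,\dots,X_L$ be analytic vector fields on $\R^d$, and let $\mathcal F$ be as above. Suppose the sequence has $d$ disjoint segments of consecutive terms, each containing all members of $\mathcal F$. Then $\tau\mapsto e^{\tau_LX_L}\circ\dots\circ e^{\tau_1X_1}(z)$ has rank $d$ at almost every point of its domain in $\R^L$.
\end{lem}

\begin{proof}
Select $Y_k$ in the $k$th segment and set all other times to zero. This gives a point of rank $d$. The domain is open. It is also connected, because $\tau_L,\tau_{L-1},\dots,\tau_1$ can be shrunk to zero in this order. Some $d\times d$ minor of the Jacobian is therefore a nonzero analytic function on a connected open set, and its zero set is null.
\end{proof}

We call a word \emph{rich} if it changes its mode at least $nm^2$ times. The number of words in $W_L$ that are not rich is bounded by a polynomial in $L$.

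\begin{lem}\label{lem:color}
Suppose Assumptions~\ref{as:an} and~\ref{as:br} hold. There are colorings of $W_L$ with $J_L=e^{o(L)}$ colors such that the following holds for every $x\in Q$.
\begin{enumerate}
\item[(a)] If $w$ is rich, $\Phi_w(\cdot,x)$ has rank $n$ almost everywhere in its domain.
\item[(b)] If $w\ne w'$ have the same color, $(\Phi_w,\Phi_{w'})(\cdot,x)$ has rank $2n$ almost everywhere in its domain.
\end{enumerate}
\end{lem}

\begin{proof}
In a rich word, some change from $i$ to $j\ne i$ occurs at least $n$ times, and these occurrences are disjoint. Lemma~\ref{lem:rank} with $\mathcal F=\{f_i,f_j\}$ gives (a).

For (b), let $b:=\lceil\sqrt L\,\rceil$ and cut $\{1,\dots,L\}$ into at most $b$ segments of length at most $b$. The \emph{skeleton} of a word records, for each segment and each mode, the first position in the segment at which the mode is used, or that it is not used there. There are at most $(b+1)^{mb}$ skeletons.

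Call two words \emph{close} if they differ in fewer than $2nm^2$ segments. Each word is close to at most $(bm^b)^{2nm^2}$ words, including itself. A greedy procedure with this many labels gives distinct close words distinct labels. We color each word by its label and its skeleton. This uses $e^{O(\sqrt L\ln L)}$ colors.

Let $w\ne w'$ have the same color. They differ in at least $2nm^2$ segments. Hence there are $i\ne j$ and $2n$ segments that each contain a position $k$ with $(w_k,w'_k)=(i,j)$. Since the skeletons agree, each of these segments also contains the pairs $(i,i)$ and $(j,j)$.

The map $(\Phi_w,\Phi_{w'})$ composes the flows of the product fields $(f_{w_k},f_{w'_k})$ on $\R^n\times\R^n$, starting at $(x,x)$. The Lie algebra generated by
\[
\mathcal F=\{(f_i,f_i),\,(f_j,f_j),\,(f_i,f_j)\}
\]
contains $(f_i-f_j,0)$ and $(0,f_i-f_j)$. Bracketing with the first two members of $\mathcal F$ produces $(g,0)$ and $(0,g)$ for every field $g$ in Assumption~\ref{as:br}. The algebra thus has rank $2n$ at $(x,x)$, and Lemma~\ref{lem:rank} applies.
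\end{proof}

\subsection{Proof of Proposition~\ref{prop:nec}}

Take $K$, $U$, and $V_w$ from \eqref{eq:cover}, and let $Q_0\subset Q$ be a compact set containing all trajectories described there. Let $\mu$ be a random clock supported in $U$ whose density is positive on $\inte U$. A \emph{move} is a transition $x\mapsto\Phi_w(\tau,x)$ with $x\in K\cap V_w$ and $\tau\in U$. For every $x\in K$ and $\tau\in U$, a move exists and ends in $K$. So at least one word survives for each realization of the clock. This gives $P_{kp}\ge m^{-kp}$ on $K$, and $E\le\ln m$.

Now let Assumptions~\ref{as:br} and~\ref{as:sw} hold. By Zorn's lemma, there is a minimal nonempty compact set $M\subseteq K$ that is closed under moves. For $x\in M$, consider the points reachable from $x$ by one or more moves. Their closure is closed under moves because the $V_w$ are open. By minimality, they are dense in $M$.

\subsubsection{Some Point of $M$ Lies in Two Sets $V_w$}
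From every $x\in M$, finitely many moves lead into this overlap, where two words are available. This persists under small changes of $x$ and of the step widths, and every sequence of moves can be prolonged. By compactness, there are $k$ and $c>0$ such that, from every $x\in M$, the expected number of words consisting of $k$ moves is at least $1+c$. All these words end in $M$. By independence of successive periods, $m^{jkp}P_{jkp}\ge(1+c)^j$ on $M$. Hence $E<\ln m$.

\subsubsection{The Sets $M\cap V_w$ Are Disjoint}
Each connected component of $M$ now lies in a single $V_w$. Since $U$ is connected, all moves from one component lead into one component. The word applied during $k$ moves therefore depends only on the initial component.

By Assumption~\ref{as:sw} and compactness, the time that a single mode can spend in $Q_0$ without interruption is bounded. So these words are rich for large $k$, and Lemma~\ref{lem:color}(a) shows that $M$ contains an open ball. Let $M_0$ be the component containing this ball. By density, some sequence of moves leads from $M_0$ back to $M_0$. Repeating it if necessary, we obtain a rich word $w\in W_{kp}$ for which $U^k\times M_0$ is admissible and
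\[
\Phi_w(U^k\times M_0)\subseteq M_0 .
\]

Let $\tau$ have the law $\mu^{\otimes k}$. For each $x\in M_0$, the map $\Phi_w(\cdot,x)$ is almost surely a submersion at $\tau$. Hence $\Phi_w(\tau,x)\in\inte M_0$ almost surely. Let $\Gamma\ge1$ be a Lipschitz constant of all maps $\Phi_w(\tau,\cdot)$, $\tau\in U^k$, on $M_0$. The functions
\[
x\mapsto\Pr[\dist(\Phi_w(\tau,x),\partial M_0)\le\epsilon]
\]
are upper semicontinuous on $M_0$ and decrease to zero as $\epsilon\downarrow0$. By Dini's theorem, we can fix $\epsilon>0$ such that this probability is at most $\frac12\Gamma^{-n}$ for all $x\in M_0$.

Apply $w$ in $j$ rounds with independent step widths. Choose an $\epsilon\Gamma^{-j}$-net in $M_0$ with at most $C\Gamma^{nj}$ points. The probability that some net point is within $\epsilon$ of $\partial M_0$ after every round is at most $C2^{-j}$. For large $j$, we can fix step widths for which this does not happen. Each point of $M_0$ stays within $\epsilon$ of the image of a net point, so it lies in $\inte M_0$ after some round. It then remains there, since each round is an open map that sends $M_0$ into itself. The $j$-fold repetition of $w$ thus takes $M_0$ into $\inte M_0$, and the system is open-loop confinable.\hfill$\square$

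\subsection{Proof of Proposition~\ref{prop:block}}

\subsubsection{The Counting Operator}
Choose a random clock $\mu_0$ of period $p$ and a compact set $Q_0$ with $E(\mu_0,Q_0)<\ln m-s_1$. For $w\in W_p$, the pairs $(\tau,x)$ with $\tau\in\supp\mu_0$ whose trajectories stay in $Q_0$ form a compact set. Let $\chi_w$ be a continuous function with values in $[0,1]$ that equals one on this set and has compact support among the pairs admissible for $w$. On the bounded continuous complex functions on $\R^n$, define
\[
\mathcal Kg(x):=\sum_{w\in W_p}\int\chi_w(\tau,x)\,g(\Phi_w(\tau,x))\,\mathrm d\mu_0(\tau).
\]
Since $\mathcal K^k1\ge m^{kp}P_{kp}$, we have $\operatorname{spr}\mathcal K>e^{ps_1}>1$.

Put $L:=kp$ and $\mu:=\mu_0^{\otimes k}$. The power $\mathcal K^k$ is given by the same formula with $W_L$ and $\mu$, where $\chi_w$ is now the product of the $k$ cutoffs along the trajectory. This product is again continuous and has compact support among the admissible pairs.

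\subsubsection{Removing Degenerate Pairs}
Color $W_L$ as in Lemma~\ref{lem:color}. Let $Z$ consist of all $(\tau,x)$ for which one of the following holds:
\begin{itemize}
\item $(\tau,x)\in\supp\chi_w$ for a rich word $w$, and $\partial_\tau\Phi_w$ has rank less than $n$;
\item $(\tau,x)\in\supp\chi_w\cap\supp\chi_{w'}$ for words $w\ne w'$ of the same color, and $\partial_\tau(\Phi_w,\Phi_{w'})$ has rank less than $2n$.
\end{itemize}
The set $Z$ is compact. By Lemma~\ref{lem:color}, its section at each fixed $x$ is null. Let
\[
\zeta:=\min\{1,\max\{0,\dist(\cdot,Z)/\epsilon-1\}\},
\]
with $\zeta:=1$ if $Z$ is empty. By Dini's theorem, we can choose $\epsilon>0$ such that $\int(1-\zeta(\tau,x))\,\mathrm d\mu(\tau)\le m^{-L}$ for all $x$.

We obtain an operator $\mathcal T_k$ from $\mathcal K^k$ by deleting the words that are not rich and replacing $\chi_w$ by $\zeta\chi_w$ for the others. Then $\|\mathcal K^k-\mathcal T_k\|$ is at most one plus the number of deleted words, and hence is bounded by a polynomial in $k$. Put $A_w:=\supp(\zeta\chi_w)$ for rich words and $A_w:=\emptyset$ otherwise. These sets avoid $Z$, which proves (i).

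The map $(\tau,x)\mapsto(x,\Phi_w(\tau,x))$ is a submersion near $A_w$. A partition of unity and a change of variables therefore give
\[
\mathcal T_kg(x)=\int\kappa(x,y)g(y)\,\mathrm dy
\]
with a continuous kernel $\kappa\ge0$ of compact support in $Q\times Q$. This identity also holds for bounded measurable $g$. In particular, $\mathcal T_k$ is a compact operator.

\subsubsection{Persistence of the Growth Rate}
We use standard spectral perturbation theory \cite{Kato}. The distance from $\mathcal K^k$ to the compact operators grows at most polynomially. So the essential spectral radius of $\mathcal K$ is at most one, and its spectrum outside the closed unit disc consists of isolated points. Choose $\beta\in(e^{ps_1},\operatorname{spr}\mathcal K)$ such that the circle $|z|=\beta$ contains no spectrum. For $|\xi|=\beta^k$, the identity
\[
(\xi-\mathcal K^k)^{-1}=\frac1{k\xi}\sum_{z^k=\xi}z\,(z-\mathcal K)^{-1}
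\]
bounds the resolvent of $\mathcal K^k$ by $C\beta^{-k}$, with $C$ independent of $k$.

For large $k$, none of the operators $\mathcal K^k+t(\mathcal T_k-\mathcal K^k)$, $t\in[0,1]$, therefore has spectrum on the circle $|\xi|=\beta^k$. Their spectral projections for the exterior of this circle depend continuously on $t$. The projection is nonzero at $t=0$, and hence also at $t=1$. Thus $\mathcal T_k$ has an eigenvalue of modulus greater than $\beta^k$. We fix $k$ so large that, in addition,
\[
\beta^k>2J\lambda,\qquad\text{where }J:=J_L\text{ and }\lambda=e^{s_1L}.
\]

\subsubsection{The Measure $\nu$}
The corresponding eigenfunction has compact support, so the eigenvalue is also one of the integral operator on $L^2(\R^n)$. Partition $\R^n$ into cubes of side $\eta$. For cubes $a,b$, let $\kappa_{ab}$ be the infimum of $\kappa$ on $a\times b$. As $\eta\to0$, the resulting step kernel converges to $\kappa$ in the Hilbert--Schmidt norm. Nonzero eigenvalues of compact operators are stable under small perturbations. For small $\eta$, the finite nonnegative matrix $(\eta^n\kappa_{ab})$ therefore has spectral radius $\theta>2J\lambda$.

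Choose an irreducible principal submatrix with spectral radius $\theta$. By the Perron--Frobenius theorem, it has a positive left eigenvector $(\rho_a)$. Let $D$ be the union of the interiors of its cubes. Let $\nu$ have density $\rho_a$ on $a$, normalized to total mass one. For $G\subseteq D$,
\[
\int\mathcal T_k1_G\,\mathrm d\nu\ge\sum_{a,b}\rho_a\eta^n\kappa_{ab}\vol(G\cap b)=\theta\,\nu(G).
\]
Since $\zeta\chi_w\le1_{A_w}$ for rich $w$, this proves (ii).

By irreducibility, any two points of $D$ are joined by a chain of bounded length with $\kappa>0$ at each pair of consecutive points. In particular, $D\subset Q$. If $\kappa(x,y)>0$, then $y$ lies in the support of $\kappa(x,\cdot)$. This support is contained in the compact set $\bigcup_w\{\Phi_w(\tau,x):(\tau,x)\in A_w\}$. This proves (iii).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:dich}}

For a block $\tau$ and $x\in D$, count the words with $(\tau,x)\in A_w$ and $\Phi_w(\tau,x)\in G$. Outside $\Two_\tau G$, each color contributes at most one word. The count is thus at most $J\,1_{\One_\tau G}(x)+m^L1_{\Two_\tau G}(x)$. If $G$ is not expandable, then $\nu(G)>0$, and (ii) gives
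\[
2J\lambda\,\nu(G)\le J\lambda\,\nu(G)+m^L\int\nu(\Two_\tau G)\,\mathrm d\mu(\tau).
\]
For an upper bound on the integral, cover the sets $A_w\cap A_{w'}$ by finitely many balls of radius $\varepsilon_0$ and apply \eqref{eq:pair} with $Y=Y'=G$. The density of $\mu$ is bounded and $\vol(G)\le C\nu(G)$. Hence
\[
m^{-L}\nu(G)\le\int\nu(\Two_\tau G)\,\mathrm d\mu(\tau)\le C\nu(G)^2 .
\]
This bounds first $\nu(G)$ and then the integral from below by positive constants.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:fill}}

Let $\mathcal H$ be the set of all weak-$*$ limits in $L^\infty(\R^n)$ of indicator functions of sets $\Pre_{\tau^j}S_j$. Here $j$ runs through a subsequence, and the grids $\tau^j$ have a common number of blocks. Every $\psi\in\mathcal H$ satisfies $0\le\psi\le1$. Put
\[
a_*:=\sup_{\psi\in\mathcal H}\operatorname*{ess\,sup}_{D}\psi .
\]
A weak-$*$ limit of a subsequence of $1_{S_j}$ has $\nu$-integral at least $c_0$, so $a_*>0$. We show that $a_*=1$.

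\subsubsection{Large Level Sets}
Let $0<a<a_*$. Choose $\psi\in\mathcal H$, the limit of the indicators of sets $S'_j$, such that $G:=\{x\in D:\psi(x)>a\}$ has positive measure. Suppose $G$ is expandable with the block $\tau$. Let $\psi'\in\mathcal H$ be a subsequential limit of the indicators of $\Pre_\tau S'_j$. Composition with a diffeomorphism preserves weak-$*$ convergence. Hence $\psi'(x)\ge\psi(\Phi_w(\tau,x))$ for almost all $x$ with $(\tau,x)\in A_w$. So $\psi'>a$ almost everywhere on $\One_\tau G$.

Replacing $\psi$ by $\psi'$ multiplies $\nu(G)$ by at least $\lambda$. After finitely many replacements, $G$ is not expandable and Proposition~\ref{prop:dich} applies to it.

\subsubsection{Raising the Level}
For this $G$, there are words $w\ne w'$ of the same color such that
\[
Y:=\{(\tau,x)\in A_w\cap A_{w'}:\ x\in D,\ \Phi_w(\tau,x)\in G,\ \Phi_{w'}(\tau,x)\in G\}
\]
has positive volume. Given $\epsilon>0$, the Lebesgue density theorem provides a cube $U\times V\subset I^L\times D$ in which $Y$ has relative volume at least $1-\epsilon$.

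By (i), the image of Lebesgue measure on $Y\cap(U\times V)$ under $(\Phi_w,\Phi_{w'})$ has a density in $L^1(\R^{2n})$. This density vanishes outside $G\times G$. The functions $(1-1_{S'_j}(y))(1-1_{S'_j}(y'))$ converge weak-$*$ to $(1-\psi(y))(1-\psi(y'))$, as one sees by testing with product functions. If $(\tau,x)\in Y$ and $x\notin\Pre_\tau S'_j$, then both endpoints miss $S'_j$. Consequently,
\[
\limsup_{j\to\infty}\frac1{\vol(U)}\int_U\frac{\vol(V\setminus\Pre_\tau S'_j)}{\vol(V)}\,\mathrm d\tau\le\epsilon+(1-a)^2 .
\]
For each $j$, choose a block in $U$ for which the integrand does not exceed its mean. Passing to a weak-$*$ limit gives an element of $\mathcal H$ whose mean on $V$ is at least $1-\epsilon-(1-a)^2$. Letting $\epsilon\downarrow0$ and $a\uparrow a_*$ yields $1-a_*\le(1-a_*)^2$. Since $a_*>0$, we conclude that $a_*=1$.

\subsubsection{Choice of the Scale}
We may assume $q<1$. The first step with $a=1-q/3$ gives $\psi\in\mathcal H$ and $G\subseteq D$ with $\nu(G)\ge c_0$ and $1-\psi<q/3$ on $G$. By the Lebesgue differentiation theorem, there is $\varrho\in(0,\varepsilon_0]$ such that the mean of $1-\psi$ on $B(x,\varrho)$ is at most $q/2$ for all $x$ in a subset of $G$ of $\nu$-measure at least $c_0/2$. The means of $1_{S'_j}$ on $B(x,\varrho)$ are equicontinuous in $x$ and converge pointwise. They therefore converge uniformly on $D$. So $S'_j$ is $(\varrho,q)$-full for all large $j$ in the subsequence.\hfill$\square$

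\subsection{Proof of Proposition~\ref{prop:sq}}

Let $G\subseteq D$ be a set of centers satisfying \eqref{eq:full}, with $\nu(G)\ge c_0/2$.

Suppose first that $G$ is expandable with the block $\tau$. Let $x\in\One_\tau G$, with word $w$ and endpoint $y\in G$. For $x'\in B(x,\varrho/\Lambda)$, we have $(\tau,x')\in A_w^+$ and $\Phi_w(\tau,x')\in B(y,\varrho)$. The map $\Phi_w(\tau,\cdot)$ is injective, so \eqref{eq:lip} gives
\[
\vol\big(B(x,\varrho/\Lambda)\setminus\Pre_\tau S\big)\le\Lambda^{n+1}q\vol B(x,\varrho/\Lambda).
\]
We replace $(S,G,\varrho,q)$ by $(\Pre_\tau S,\One_\tau G,\varrho/\Lambda,\Lambda^{n+1}q)$. This can happen at most $\ln(2/c_0)/\ln\lambda$ times in a row. At the cost of a bounded number of blocks and a bounded factor in $q$, we may thus assume that $G$ is not expandable.

By Proposition~\ref{prop:dich}, there is a block $\tau_0$ such that $G':=\Two_{\tau_0}G$ has $\nu(G')\ge c_0$. Put $\varrho':=\varrho/\Lambda$, and draw $\tau$ uniformly from $B(\tau_0,\varrho')\subset I^L$. Let $x\in G'$, with words $w\ne w'$ of the same color and endpoints $y,y'\in G$. For $x'\in B(x,\varrho')$, the pair $(\tau,x')$ lies in $A_w^+\cap A_{w'}^+$, and its two endpoints lie in $B(y,\varrho)$ and $B(y',\varrho)$. If $x'\notin\Pre_\tau S$, both endpoints miss $S$. By \eqref{eq:pair},
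\[
\Pr[x'\notin\Pre_\tau S]\le C(\varrho')^{-2n}\big(q\vol B(0,\varrho)\big)^2\le C_2q^2
\]
with a constant $C_2$ independent of $S$, $\varrho$, and $q$.

We average over $x'\in B(x,\varrho')$ and then over $x\in G'$ with respect to $\nu$. By Fubini's theorem, there is one block $\tau$ for which the uncovered fraction of $B(x,\varrho')$ has mean at most $C_2q^2$ over $G'$. By Markov's inequality, this fraction is at most $2C_2q^2$ on a subset of $G'$ of measure at least $c_0/2$. Hence $\Pre_\tau S$ is $(\varrho',2C_2q^2)$-full. Together with the preceding replacements, this proves the proposition.\hfill$\square$

\end{document}
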